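# Influence Maximization with Negative Opinions Beyond Submodularity: A Phase Transition and an Exact Exponent

Claude

*Autonomous unpublished manuscript*

## Abstract

In the IC-N model of Chen et al. (2011), negative opinions arise from product defects and spread alongside positive ones. Positive influence is submodular in that model. It stops being submodular when nodes have different quality factors, edges have different delays, or negative opinions cross edges more easily, and Chen et al. left seed selection in these extensions open.

We study all three extensions, with a budget of at most $k$ seeds. Quality factors lie in a fixed interval $[a,b]\subset(0,1)$, delays lie in $\{1,\dots,D\}$, and negative probabilities are between $1$ and $\beta$ times the positive ones. The negative probabilities entering each node sum to at most $\Delta$. Our results hold whenever the model is not IC-N itself.

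For $\beta=1$ we prove a computational phase transition at $\Delta=1$. Unless NP $\subseteq$ BPP, the best approximation ratio is constant for $\Delta<1$, polylogarithmic for $\Delta=1$, and polynomial for $\Delta>1$. For $\beta>1$ the ratio is constant when $\Delta<a/(a+\beta)$, and polynomial already at $\Delta=1$. With no bound on $\Delta$ we find the exact exponent $\alpha=D\ln(\beta/a)/\ln(1/b)$: if the best seeds win a fraction $x$ of the network, one can efficiently win a fraction $\Omega(x^\alpha)$, and no smaller exponent is possible unless NP $\subseteq$ BPP.

**keywords:** influence maximization; negative opinions; negativity bias; phase transition; hardness of approximation

## 1 Introduction

Influence maximization asks for a few seed nodes that start the largest expected cascade in a social network [11]. A marketing cascade also produces disappointed customers, who talk to their friends too. Chen et al. [4] captured this in the *independent cascade model with negative opinions* (IC-N). Each adopter stays positive with probability $q$, and a negative node passes on only its negative opinion. The positive spread is monotone and submodular, so the greedy algorithm approximates it within $1-1/e$.

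That result needs everyone to be equally easy to please, all messages to travel equally fast, and bad news to cross an edge no more easily than good news. Section 7 of [4] considers dropping each assumption, reports that monotonicity and submodularity are lost, and calls for new techniques. The difficulty is that seeds can now harm one another. A new seed may reach a community early through a hard-to-please customer, and so spoil a slower but more reliable recommendation.

We show that the extent of this harm is governed by the *in-weight* $\Delta$, the largest total propagation probability entering a node. Let $\beta$ bound the ratio of negative to positive propagation probabilities. For every fixed choice of parameters other than IC-N itself, we obtain the following approximation ratios on $n$-node networks. Here $c>0$ depends on the parameters.

| | small in-weight | $\Delta=1$ | $\Delta>1$ |
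|---|---|---|---|
| unequal qualities or delays ($\beta=1$) | $O(1)$ for all $\Delta<1$ | $O(\log^2 n)$; NP-hard within $(\log n)^c$ | NP-hard within $n^c$ |
| stronger negative influence ($\beta>1$) | $O(1)$ for $\Delta<\frac{a}{a+\beta}$ | NP-hard within $n^c$ | NP-hard within $n^c$ |

First, all the upper bounds in the table come from one algorithm (Section 3). It ranks nodes by their individual spread and keeps a random fraction of the best $k$. The weighted cascade networks used in the experiments of [4] have in-weight $1$, so they lie exactly at the critical point.

Second, the lower bounds separate the extensions (Section 4). At $\Delta=1$, unequal qualities and delays cost a polylogarithmic factor, while any advantage for negative opinions costs a polynomial factor. With such an advantage a positive node can block a negative message, so seeds can be complements as well as competitors.

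Finally, for unrestricted networks we determine the exact exponent of the achievable spread, by one formula covering all three extensions (Section 5).

**1.1 Related work.** The counterexamples to submodularity are in the technical report accompanying [4]. A linear threshold analogue of IC-N is submodular [17]. For models with several cascades, the usual tool is the sandwich approximation of Lu, Chen and Lakshmanan [14], whose ratio depends on the input; see also [16]. Our Theorem 5.1 is a sandwich argument with an explicit worst-case bound, which we then prove optimal. We know of no earlier worst-case guarantee for the three extensions.

Hardness is known for other models. Galhotra, Arora and Roy [8] rule out constant ratios for an objective that subtracts negative opinions. Tong, Wang and Dong [16] prove hardness within $n^{1/\mathrm{polyloglog}\,n}$, under the exponential time hypothesis, for external competitors with general tie-breaking rules. Polynomial hardness holds for nearly submodular threshold functions [13, 15]. Subcritical and supercritical regimes have been used to bound the size of a cascade [12]. Our threshold concerns complexity instead, and one seed can reach $\Omega(n)$ nodes on either side of it.

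We borrow two devices. Random thinning isolates choices in unique coverage [7] and in assortment optimization [2]. Independent sets encode conflicting choices in [2, 10].

## 2 The Extended IC-N Model

An *influence graph* is a directed graph $G=(V,E)$ with $n$ nodes. Each node $v$ has a quality factor $q_v$. Each edge $e$ has a delay $d(e)$ and probabilities $p^+(e)$ and $p^-(e)$.

Seeds are activated at time $0$, and a seed $v$ is positive with probability $q_v$ and negative otherwise. A node $u$ activated at time $t$ makes one attempt on each out-neighbor $v$, at time $t+d(u,v)$. The attempt succeeds with probability $p^+(u,v)$ or $p^-(u,v)$, according to the sign of $u$. The earliest successful attempt activates $v$, with ties broken uniformly at random. If its activator is negative, $v$ is negative. Otherwise $v$ is positive with probability $q_v$ and negative with the remaining probability. Signs never change.

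Let $\sigma(S)$ be the expected number of positive nodes, and let $\mathrm{OPT}=\max_{|S|\le k}\sigma(S)$ for a budget $k\ge1$. We allow fewer than $k$ seeds because $\sigma$ is not monotone.

We fix rational constants $0<a\le b<1$ and $\beta\ge1$, an integer $D\ge1$, and a rational or infinite $\Delta>0$. The inputs are all influence graphs with
$$q_v\in[a,b],\qquad d(e)\in\{1,\dots,D\},\qquad p^+(e)\le p^-(e)\le\beta p^+(e),\qquad \sum_u p^-(u,v)\le\Delta .$$
Put
$$\lambda=a/\beta,\qquad \mu=b^{1/D},\qquad \alpha=\frac{\ln\lambda}{\ln\mu}=\frac{D\ln(\beta/a)}{\ln(1/b)} .$$
Then $\alpha\ge1$. Equality holds exactly when $a=b$ and $\beta=D=1$, which is IC-N.

An *$R$-approximation* is a randomized polynomial-time algorithm whose output has expected spread at least $\mathrm{OPT}/R$. Our lower bounds are NP-hardness results for gap problems. Since $\sigma$ can be estimated by simulation, they exclude such algorithms unless NP $\subseteq$ BPP.

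**2.1 Meaning of the parameters.** The interval $[a,b]$ describes differences in taste, $D$ describes differences in how often friends talk, and $\beta$ is the extra contagiousness of bad news. The in-weight limits a person's attention. It does not limit the size of anyone's audience.

**2.2 Properties of the model.** We sample all randomness in advance and independently:

- Each edge is *strong* with probability $p^+$, *weak* with probability $p^--p^+$, and otherwise *closed*. Strong and weak edges are *open*.
- Each node $v$ is *satisfied* with probability $q_v$.
- Each node ranks its in-edges uniformly at random.

This defines the cascades of all seed sets on one probability space.

Paths are simple, $|P|$ is the number of edges of $P$, and $p(P)=\prod_{e\in P}p^-(e)$. Induction on $h$ gives, for every node $z$,
$$\sum_{P\text{ ends at }z,\ |P|=h}p(P)\le\Delta^h. \tag{2.1}$$

For $F\subseteq E$, let $T_F(X,v)$ be the least total delay of a path in $F$ from the set $X$ to $v$. An edge $(u,v)\in F$ is *tight* if $T_F(X,u)+d(u,v)=T_F(X,v)<\infty$. The *$F$-route* from $X$ to $v$ is found by following top-ranked tight edges backward from $v$ until $X$ is reached. We write $T$ for $T_F$ when $F$ is the set of open edges, and say that $x$ *reaches* $v$ if $T(x,v)<\infty$.

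In the cascade from $S$, let $F_S$ consist of the strong edges and the weak edges leaving negative nodes. The chain of activators of $v$ is its $F_S$-route from $S$. An activated node is positive exactly when every node of this chain is satisfied. If $\beta=1$, the chain is the open route.

**Lemma 2.1.** *(a) If $F\subseteq F'$ and the $F'$-route from $X$ to $v$ lies in $F$, then it is also the $F$-route. (b) If $z$ lies on the $F$-route from $X$ to $v$, then the part starting at $z$ is the $F$-route from $z$ to $v$.*

*Proof.* (a) We have $T_F\ge T_{F'}$, with equality on the route. So the route's edges are tight in $F$, and every $F$-tight edge into a node of the route is $F'$-tight. The top-ranked choices therefore agree.

(b) We have $T_F(X,z)+T_F(z,\cdot)\ge T_F(X,\cdot)$, with equality on the route from $z$ onward. The same argument applies. □

For $0<s<1$ define $f_s(S)=\mathbb E\sum_v s^{T(S,v)}$, where $s^\infty=0$. Each term is a maximum over the seeds, so $f_s$ is monotone and submodular, as in [4].

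**Lemma 2.2.** *For every $S$ we have $a f_\lambda(S)\le\sigma(S)\le f_\mu(S)$.*

*Proof.* Condition on the open edges and the rankings. The open route to $v$ has at most $T=T(S,v)$ edges. With probability at least $a\lambda^{T}$, its edges are strong and its nodes are satisfied. It is then the $F_S$-route by Lemma 2.1(a), and $v$ is positive.

Conversely, suppose $v$ is positive. Its chain consists of strong edges, so by Lemma 2.1(a) it is the route in the strong edges. That route has at least $T/D$ edges and does not depend on which nodes are satisfied. Given the edges and rankings, all its nodes are satisfied with probability at most $b^{T/D}=\mu^T$. □

## 3 Seed Selection under Bounded In-Weight

Fix a horizon $r\le\infty$. Let $I_{x,v}$ indicate that $v$ turns positive by time $r$ when $x$ is the only seed.

> **Algorithm 1** RankAndThin$(k,r,\rho)$
> 1. Estimate $\sum_v\mathbb E I_{x,v}$ for every node $x$ by simulation.
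> 2. Let $X$ consist of the $k$ nodes with the largest estimates.
> 3. Keep each member of $X$ independently with probability $\rho$, and output the kept nodes.

The analysis compares the individual value of the seeds with their interference:
$$M(X)=\sum_v\sum_{x\in X}\mathbb E I_{x,v},\qquad J(X)=\sum_v\sum_{\substack{x,x'\in X\\ x\ne x'}}\mathbb E\big[I_{x,v}\mathbf 1\{T(x',v)\le r\}\big].$$
For $r=\infty$, the condition in $J$ means that $x'$ reaches $v$. Write $M_v$ and $J_v$ for the terms belonging to $v$.

**Lemma 3.1.** *Assume $\beta=1$ or $r=\infty$. Suppose that $\mathrm{OPT}\le C_1\max_{|X|\le k}M(X)$, and that $J(X)\le C_2M(X)$ for all $X$, where $C_2\ge1$. Then Algorithm 1 with $\rho=1/(2C_2)$ is a $16C_1C_2$-approximation.*

*Proof.* Suppose that $x$ is kept, $I_{x,v}=1$, and no other kept node $x'$ has $T(x',v)\le r$. Then $v$ is positive under the output. For $r=\infty$, this holds because only seeds that reach $v$ affect it. For $\beta=1$, the open route from the output to $v$ starts at $x$, and Lemma 2.1(b) applies.

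These events are disjoint for different $x$. A union bound over $x'$ shows that the expected spread is at least $\rho M(X)-\rho^2J(X)\ge M(X)/(4C_2)$.

The estimated quantities lie in $[a,n]$. Polynomially many simulations therefore make all relative errors at most $1/3$, with probability at least $1/2$. In that case $M(X)$ is at least half its maximum. □

**3.1 Unequal qualities and delays.** In this subsection $\beta=1$. For a fixed $v$, let $R_x$ be the open route from $x$ to $v$. Let $w(R)$ be the product of the quality factors on a path $R$, and put $w(R_x)=0$ if there is no route. Given the edges and rankings, $I_{x,v}$ has expectation $w(R_x)\mathbf 1\{T(x,v)\le r\}$.

Suppose $v$ turns positive by time $r$ under $S$. By Lemma 2.1(b), $I_{x,v}=1$ for the first node $x$ of its route. A node activated later is positive with conditional probability at most $\mu^r$. Hence
$$\sigma(S)\le M(S)+n\mu^r. \tag{3.1}$$

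**Lemma 3.2.** *If the paths $Q$ and $R$ share no edge, then $\Pr[R_x=R\text{ and }Q\text{ is open}]\le p(Q)\Pr[R_x=R]$.*

*Proof.* Condition on the rankings and on $R$ being open. By Lemma 2.1(a), the event $R_x=R$ is decreasing in the set of other open edges. The event that $Q$ is open is increasing. By Harris's inequality [9], a decreasing and an increasing event of independent bits are negatively correlated. □

**Lemma 3.3.** *For a finite integer $r$, $J(X)\le(r+1)^2\max(1,\Delta)^rM(X)$.*

*Proof.* Condition on $R_x=R$, where $R$ has delay at most $r$. Each $x'$ with $T(x',v)\le r$ has an open path to $v$ with at most $r$ edges. Stop this path at its first node on $R$. The result shares no edge with $R$ and determines $x'$. Since $R$ has at most $r+1$ nodes, Lemma 3.2 and (2.1) bound the expected number of such paths by $(r+1)\sum_{h\le r}\Delta^h$. □

Even when $\Delta<1$, a long route can meet many competing seeds. To obtain a constant, we use the fact that a competitor joining late by a short path is itself valuable. We charge the interference to that competitor.

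**Lemma 3.4.** *Let $\Delta<1$ and $r=\infty$, and define $\tau>0$ by $\Delta^{1/\tau}=a/2$. Then*
$$J(X)\le\frac1{1-\Delta}\Big(2+\frac1{1-\Delta^\tau}\Big)M(X).$$

*Proof.* Fix $v$. The term $J_v$ is the expected sum of $w(R_x)$ over ordered pairs $x\ne x'$ in $X$ that both reach $v$. For such a pair, let $z$ be the first node of $R_x$ that lies on $R_{x'}$. By Lemma 2.1(b), both routes continue from $z$ along $R_z$.

Let $P$ and $P'$ be their parts up to $z$, with $i$ and $i'$ edges. Then $P'$ shares no edge with $R_x$, and $P$ shares no edge with $R_{x'}$.

*Pairs with $i'\ge\tau i$.* Fix $x$ and condition on $R_x$. The index $i$ determines $z$, and $P'$ determines $x'$. By Lemma 3.2 and (2.1), the expected number of such $x'$ is at most
$$\sum_{i\ge0}\ \sum_{h\ge\tau i}\Delta^h\le\frac1{(1-\Delta)(1-\Delta^\tau)}.$$
These pairs contribute at most this multiple of $M_v$.

*Pairs with $i'<\tau i$.* Here we use $w(R_x)\le w(R_z)\le a^{-i'}w(R_{x'})$. Fix $x'$ and condition on $R_{x'}$. Counting the paths $P$ in the same way bounds the contribution by
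$$M_v\sum_{i'\ge0}a^{-i'}\sum_{h>i'/\tau}\Delta^h\le\frac{M_v}{1-\Delta}\sum_{i'\ge0}2^{-i'}=\frac{2M_v}{1-\Delta}.\qquad□$$

**Theorem 3.1.** *Let $\beta=1$. With suitable $r$ and $\rho$, Algorithm 1 has approximation ratio*

- *$O(1)$ if $\Delta<1$, with a constant depending only on $a$ and $\Delta$;*
- *$O(\log^2n)$ if $\Delta=1$;*
- *$O(n^{D\ln\Delta/\ln(1/b)}\log^2n)$ if $1<\Delta<\infty$.*

*Proof.* Apply Lemma 3.1. For $\Delta<1$, take $r=\infty$. Then (3.1) gives $C_1=1$, and Lemma 3.4 gives $C_2$. Otherwise take $r=\lceil\ln(2n/a)/\ln(1/\mu)\rceil$. Then $n\mu^r\le a/2\le\mathrm{OPT}/2$, so $C_1=2$, and Lemma 3.3 gives $C_2$. □

**3.2 Stronger negative influence.** The proof of (3.1) fails for $\beta>1$. One seed can turn a node positive and thereby block a negative message that would have spoiled another seed's cascade. The next lemma bounds both cooperation and interference when the in-weight is small.

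**Lemma 3.5.** *Let $\beta\ge1$, $r=\infty$ and $\Delta<a/(a+\beta)$. Put*
$$\zeta=\frac{\beta\Delta}{a(1-\Delta)}<1,\qquad C=\frac2{a(1-\Delta)(1-\zeta)}.$$
*Then $\sigma(X)\le(1+C)M(X)$ and $J(X)\le C\,M(X)$ for every $X$.*

*Proof.* Fix $v$. For a node $z$, let $A_z$ be the set of nodes with an open path to $v$ that avoids $z$. In particular $A_v=\emptyset$. Let $K_z$ be the event that $v$ ends up positive when the cascade is confined to $A_z\cup\{z\}$ and starts from $z$, declared positive. Every open edge into $A_z$ comes from $A_z\cup\{z\}$. Therefore:

(∗) Under a seed set disjoint from $A_z$, the node $v$ is positive if and only if $z$ is positive and $K_z$ holds.

The event $\{A_z=A\}\cap K_z$ depends only on the edges with heads in $A$ and on the randomness of the nodes in $A$. Conditioning on it leaves all other edges and nodes with their original independent distributions.

Call $(z,P,P')$ a *fork* if $K_z$ holds and $P,P'$ are open paths from distinct members of $X$ to $z$ that avoid $A_z$ and meet only in $z$. Let $Y$ be the number of forks.

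*Interactions give forks.* Suppose that at least two members of $X'\subseteq X$ reach $v$, and that $v$ is positive under some subset of $X'$. Fix an open path from $X'$ to $v$. Let $z$ be its first node that lies on every open path from $X'$ to $v$. Then $X'$ is disjoint from $A_z$, every open path from $X'$ to $z$ avoids $A_z$, and $K_z$ holds by (∗).

If $z\in X'$, the trivial path at $z$ and a path to $z$ from another member form a fork. If $z\notin X'$, then by the choice of $z$ no other single node meets all open paths from $X'$ to $z$. Menger's theorem gives two such paths meeting only in $z$. In both cases there is a fork with both starting points in $X'$.

Apply this with $X'=X$. If only one member $x$ reaches $v$, then $v$ is positive under $X$ exactly when $I_{x,v}=1$. Apply it also to each pair $X'=\{x,x'\}$ counted in $J_v$. We obtain
$$\Pr[v\text{ is positive under }X]\le M_v+\mathbb EY,\qquad J_v\le\mathbb EY .$$
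It remains to prove $\mathbb EY\le CM_v$.

*Counting forks.* At the cost of a factor $2$, assume $|P'|\ge|P|$. Condition on $A_z$ and $K_z$, and sum over $P'$ using (2.1). This gives
$$\mathbb EY\le\frac2{1-\Delta}\sum_P\Pr[K_z,\ P\cap A_z=\emptyset]\;p(P)\,\Delta^{|P|},$$
where $P$ ranges over paths starting in $X$, and $z$ is the last node of $P$.

Let $\mathrm{Iso}(P)$ be the event that $K_z$ holds, $P$ avoids $A_z$, and in addition:

- the edges of $P$ are strong and its nodes are satisfied;
- each node of $P$ after the first has no open in-edge outside $P$.

These additional requirements have conditional probability at least $a\,p(P)\,(a(1-\Delta)/\beta)^{|P|}$. Hence
$$\mathbb EY\le\frac2{a(1-\Delta)}\sum_P\zeta^{|P|}\Pr[\mathrm{Iso}(P)].$$

Suppose $\mathrm{Iso}(P)$ holds and $P$ starts at $x$. The single seed $x$ makes $z$ positive, so $I_{x,v}=1$ by (∗). Every open path from $x$ to $v$ passes through $z$, and tracing it backward from $z$ shows that it begins with $P$. So for fixed $x$ and fixed $|P|$, the events $\mathrm{Iso}(P)$ are disjoint subsets of $\{I_{x,v}=1\}$. The last sum is thus at most $M_v/(1-\zeta)$. □

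Lemmas 3.1 and 3.5 give the following theorem.

**Theorem 3.2.** *If $\Delta<a/(a+\beta)$, then Algorithm 1 with $r=\infty$ and $\rho=1/(2C)$ is a constant-factor approximation. The constant depends only on $a$, $\beta$ and $\Delta$.*

## 4 Hardness at and above In-Weight One

Let $\iota(H)$ be the independence number of an $N$-vertex graph $H$. The following pairs of cases are NP-hard to distinguish. In (H2) and (H3) the integer $K$ is part of the input.

- **(H1)** $\iota(H)\ge N^{1-\epsilon}$ or $\iota(H)\le N^\epsilon$, for any fixed $0<\epsilon<1/2$ [18].
- **(H2)** $\iota(H)\ge K$ or $\iota(H)\le K-\delta N$, for 3-regular $H$ and an absolute constant $0<\delta<1$ [3, 6].
- **(H3)** $\iota(H)\ge K$ or $\iota(H)\le K/(\log N)^c$, for $H$ of maximum degree at most $\sqrt{\log N}$ and an absolute constant $c>0$.

Statement (H3) is the derandomized graph product of [1] applied to (H2). Put a constant-degree expander on the vertices of $H$, with normalized nontrivial eigenvalues at most $\omega=\delta/30$ in absolute value. The new vertices are its $j$-step walks whose vertex sets are independent in $H$. Two walks are adjacent if their union is not independent. By [1], a random walk stays in a set of density $s>6\omega$ with probability between $s(s-2\omega)^j$ and $s(s+2\omega)^j$. As $\iota(H)\ge N/4$, the new gap is $e^{\Omega(j)}$. The new degree is $e^{O(j)}$. Take $j$ to be a small multiple of $\log\log N$.

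Below, $N$ is sufficiently large. An edge "of probability $p$" has $p^+=p^-=p$, and a *certain* edge has probability $1$.

**4.1 From gadgets to networks.** A *gadget* is an influence graph with $g$ nodes, a set $U$ of *sources* without in-edges, a nonempty set $Z$ of *targets* disjoint from $U$, and a budget $k\le g$. For $S\subseteq U$, let $\pi(S)$ be the probability that a uniformly random target is positive. Let $\pi^*$ be its maximum over $|S|\le k$. The next lemma removes the restriction to sources and targets.

**Lemma 4.1.** *Let $\Delta\ge1$. From a gadget and $y\in(0,1]$ one can build, in time polynomial in the gadget's size and $1/y$, an instance with the same parameters such that $g\le n\le8kg/y^2$ and*
$$\tfrac b2\,\pi^*\le\mathrm{OPT}/n\le\pi^*+2y.$$

*Proof.* Take $W=\lceil k/y\rceil$ copies of the gadget that share only their sources. Attach $B=\lceil g/(y|Z|)\rceil$ leaves of quality $b$ to each target by certain edges. There are $WB|Z|$ leaves and at most $Wg\le yWB|Z|$ other nodes. This gives the bound on $n$. At least half the nodes are leaves, so seeding the best sources gives the lower bound.

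Now take any $k$ or fewer seeds. At most $k$ copies contain a seed outside $U$, and these copies have at most $yn$ leaves. Every other copy behaves like the gadget with the seeded sources, so its leaves are positive with average probability at most $\pi^*$. There are at most $yn$ non-leaves. □

Three of our gadgets share a frame. For each vertex $u$ of $H$ there is a source $s_u$ and a private *wire* $s_u=v_0\to v_1\to\dots\to v_t$, whose last node is a target. Wire nodes have quality $b$ and wire edges have delay $D$. All other nodes have quality $a$ and all other edges have delay $1$. The budget is $N$.

The sources of the neighbors of $u$ are joined to the wire of $u$ by private *attacks*. Call $u$ *exposed* if one of these sources is seeded. The target of an unexposed $u$ is positive with some probability $\pi_0$ if $s_u$ is seeded, and never otherwise. Suppose the target of an exposed vertex is positive with probability at most $\xi$. The seeded unexposed vertices form an independent set, so
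$$\pi_0\,\iota(H)/N\le\pi^*\le\pi_0\,\iota(H)/N+\xi. \tag{4.1}$$

**4.2 Unequal qualities and delays.**

**Theorem 4.1.** *Let $\beta=1$ and $\alpha>1$. For some $c>0$, it is NP-hard to approximate $\mathrm{OPT}$ within $n^c$ if $\Delta>1$, and within $(\log n)^c$ if $\Delta=1$.*

*Proof.* The assumption $\alpha>1$ says $a^D<b$. In both cases, attacks end at the last $m$ nodes of a wire, and every attack path from a source to $v_j$ has $Dj-1$ edges. An open attack path from a seed thus arrives before the wire does.

A route that uses an attack contains at least $D(t-m)-1$ nodes of quality $a$. So (4.1) holds with
$$\xi=\pi_0\theta+a^{D(t-m)-1}, \tag{4.2}$$
where $\theta$ bounds the probability that an exposed vertex has no open attack path from a seed.

*The case $\Delta>1$.* We may assume $\Delta\le2$. Take $H$ from (H1) with $\epsilon=1/4$. Wire edges are certain, so $\pi_0=b^{t+1}$.

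The attack on $v_j$ is a complete binary tree of depth $h$, directed toward its root, with edges of probability $\Delta/2$. Each leaf has an edge of probability $1/N$ from the source of each neighbor of $u$. A path of the required length joins the root to $v_j$. Its last edge has probability $\Delta-1$, and its other edges are certain. All in-weights are at most $\Delta$.

Let $u$ be exposed, and let $x_i$ be the activation probability of a tree node at height $i$. Then $x_0\ge1/N$ and $x_{i+1}=\Delta x_i(1-\Delta x_i/4)$. This map is increasing on $[0,1]$. It multiplies its argument by at least $(1+\Delta)/2$ on $[0,c_0]$, where $c_0=2(\Delta-1)/\Delta^2$. Hence $x_h\ge c_0$ for some $h=O(\log N)$.

The attacks are independent, so we may take $\theta=(1-c_0(\Delta-1))^m$. Choose $m=O(\log N)$ with $\theta\le1/N$. Then choose $t=O(\log N)$ so that $t-m\ge h+3$ and the last term of (4.2) is at most $\pi_0/N$. Lemma 4.1 with $y=\pi_0/N$ gives $n=N^{\Theta(1)}$ and $\mathrm{OPT}/n=\Theta(\pi_0\iota(H)/N)$. The gap is $\Omega(\sqrt N)$.

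*The case $\Delta=1$.* Take $H$ from (H3). Let $d=\lfloor\sqrt{\log N}\rfloor$, $\ell=\lceil\log_2(d+1)\rceil$ and $m=d\ell$. The last $m$ wire edges have probability $1/2$ and the others are certain, so $\pi_0=2^{-m}b^{t+1}$.

Give each neighbor $u'$ of $u$ its own $\ell$ nodes among the last $m$. Join $s_{u'}$ to each by a separate path whose last edge has probability $1/2$ and whose other edges are certain. In-weights are at most $1$, and we may take $\theta=2^{-\ell}\le1/(d+1)$.

Some $t=O(m)=o(\log N)$ with $t\ge m+2$ makes $\xi\le2\pi_0/(d+1)$. Also $\iota(H)\ge N/(d+1)$. Lemma 4.1 with $y=\pi_0/(d+1)$ again gives $n=N^{\Theta(1)}$ and $\mathrm{OPT}/n=\Theta(\pi_0\iota(H)/N)$. The gap is $(\log n)^{\Omega(1)}$. □

**4.3 Stronger negative influence.** By Theorem 3.1, polynomial hardness at $\Delta=1$ needs a different mechanism. In the next gadget one seed attacks its own wire, and the remaining seeds must be chosen to block these attacks.

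**Theorem 4.2.** *Let $\beta>1$ and $\Delta\ge1$. For some $c>0$, it is NP-hard to approximate $\mathrm{OPT}$ within $n^c$. This holds even if all quality factors equal $b$ and all delays equal $1$.*

*Proof.* Take $(H,K)$ from (H2). Put $\eta=(1-1/\beta)b^4/4$, fix $\ell\ge3$ with $b^{\ell+1}\le\eta$, and let $m=\lceil\ln N\rceil$.

*The gadget.* There is a source $s_u$ for each vertex of $H$ and one more source $v_0$. The budget is $K+1$. A single wire $v_0\to\dots\to v_t$ ends at the only target. Its last $m$ edges have probability $1/2$ and the others are certain. Put $\pi_0=2^{-m}b^{t+1}$. Each of the last $m$ nodes $v_j$ has a private attack with four parts.

1. For each edge $uu'$ of $H$ there is a node with in-edges of probability $1/2$ from $s_u$ and $s_{u'}$. Each of these $3N/2$ nodes has an edge of probability $2/(3N)$ to a node called the *tester*.
2. The *trigger* is a path of $\ell$ certain edges from $v_0$.
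3. The *gate* has an edge of probability $\eta$ from the tester, and an edge of probability $1-\eta$ from the end of the trigger.
4. The *fuse* is a path of $L=t-m-\ell-2$ edges from the gate, each with $p^-=1$ and $p^+=1/\beta$. Its last node has an edge of probability $1/2$ to $v_j$.

All in-weights are at most $1$. An attempt by the tester reaches the gate at time $3$, before one by the trigger. A successful attack arrives at $v_j$ by time $t-m<j$, before the wire.

The target is positive through a fuse with probability at most $m(b/\beta)^L$. Since $\beta>1$, we can choose $t=\Theta(m)$ so that $L\ge1$ and this probability is at most $y:=\pi_04^{-m}$. The only other way for the target to be positive is along the whole wire. For this $v_0$ must be seeded. Let $S'$ be the set of vertices whose sources are also seeded, so $|S'|\le K$.

*One attack.* Condition on $v_0$ being satisfied, and on the indicators $\chi_u$ that the other sources are satisfied. The attacks are now independent. Let $\varphi$ be the probability that a given attack fails. The target is positive along the wire with probability exactly $\pi_0\,\mathbb E\varphi^m$.

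Let $A$ be the probability that the tester is activated, and let $o_u$ be the probability that its route starts at $s_u$. These do not depend on $\chi$. They satisfy $\sum_u o_u=A$ and $o_u\le1/N$. The gate is inactive with probability $(1-\eta A)\eta$, and positive with probability
$$\eta b^3\sum_uo_u\chi_u+(1-\eta A)(1-\eta)b^{\ell+1}.$$

A negative gate always activates the whole fuse. A positive gate fails to do so with some probability $\psi\in[1-1/\beta,1]$, which does not depend on the seeds. Put $\gamma=\eta+\psi(1-\eta)b^{\ell+1}\le2\eta$. Then
$$\varphi=\frac12+\frac12\Big[(1-\eta A)\gamma+\eta\psi b^3\sum_uo_u\chi_u\Big].$$
Its mean is
$$\bar\varphi(A)=\frac{1+\gamma}2+\frac{\eta(\psi b^4-\gamma)}2A .$$
This lies in $[1/2,1]$. Since $\psi b^4\ge4\eta$, its slope in $A$ is at least $\eta^2$.

Each $\chi_u$ has coefficient at most $1/(2N)$ in $\varphi$. Jensen's inequality, and Hoeffding's lemma applied to $\varphi^m\le\bar\varphi^m e^{m(\varphi-\bar\varphi)/\bar\varphi}$, give
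$$\bar\varphi^m\le\mathbb E\varphi^m\le e^{m^2/(8N)}\bar\varphi^m\le2\bar\varphi^m .$$

*The gap.* Let $e(S')$ be the number of edges inside $S'$. The activation probabilities of the edge nodes of one attack sum to $\Sigma=\frac32|S'|-\frac14e(S')$. Therefore
$$1-e^{-2\Sigma/(3N)}\le A\le1-e^{-2\Sigma/(3N)}+O(1/N).$$
Put $A_1=1-e^{-K/N}$ and $\varphi_1=\bar\varphi(A_1)$. An independent set of size $K$ gives $A\ge A_1$, and so $\pi^*\ge\pi_0\varphi_1^m$.

If instead $\iota(H)\le K-\delta N$, then $e(S')\ge|S'|-K+\delta N$. So $\Sigma\le\frac32K-\frac14\delta N$ and $A\le A_1-\delta/20$. Hence
$$\pi^*\le2\pi_0(\varphi_1-\eta^2\delta/20)^m+y .$$
Lemma 4.1 now gives instances with $n=N^{\Theta(1)}$ and gap $e^{\Omega(m)}=N^{\Omega(1)}$. □

## 5 The Exact Exponent for General Graphs

Without a bound on the in-weight, we run the greedy algorithm on the pessimistic objective $f_\lambda$. For $D=1$ this is the algorithm of [4], with probabilities $p^-$ and the single quality factor $a/\beta$.

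**Theorem 5.1.** *For all parameters, a randomized polynomial-time algorithm finds at most $k$ seeds with expected spread at least $\frac a2\,n\,(\mathrm{OPT}/n)^\alpha$. It is an $O(n^{1-1/\alpha})$-approximation.*

*Proof.* The greedy algorithm with sampling approximates a monotone submodular spread within $1-1/e-\epsilon$ with high probability [5, 11]. It thus finds $S$ with $\mathbb Ef_\lambda(S)\ge f_\lambda(S^*)/2$, where $S^*$ is optimal for $\sigma$. By Lemma 2.2, $\mathbb E\sigma(S)\ge\frac a2f_\lambda(S^*)$.

Since $\lambda=\mu^\alpha$, Jensen's inequality and Lemma 2.2 give
$$f_\lambda(S^*)/n\ge(f_\mu(S^*)/n)^\alpha\ge(\mathrm{OPT}/n)^\alpha .$$
This proves the first claim. As $f_\lambda(S^*)\ge1$, it also gives $\mathrm{OPT}\le n^{1-1/\alpha}f_\lambda(S^*)$. □

**Theorem 5.2.** *Let $\alpha>1$, $\Delta=\infty$ and $0<\epsilon<\alpha-1$. For some $c>0$, given an instance and a number $x\le n^{-c}$, it is NP-hard to distinguish*
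$$\mathrm{OPT}\ge xn\qquad\text{from}\qquad\mathrm{OPT}\le x^{\alpha-\epsilon}n .$$
*It is also NP-hard to approximate $\mathrm{OPT}$ within $n^{\kappa}$ for any fixed $0<\kappa<\frac{\alpha-1}{4\alpha-2}$.*

*Proof.* Take $H$ from (H1) with a small parameter $\epsilon'$. Use the frame of Section 4.1 with certain wire edges and
$$t=\Big\lceil\frac{\ln N}{(\alpha-1)\ln(1/b)}\Big\rceil .$$
Then $\pi_0=b^{t+1}=\Theta(N^{-1/(\alpha-1)})$ and $\lambda^{Dt}=b^{\alpha t}=\Theta(\pi_0/N)$.

The attack on the wire of $u$ has a collector node, with certain edges from the sources of all neighbors of $u$. There are $m$ internally disjoint paths from the collector to $v_t$. Each has $Dt-2$ edges, with $p^-=1$ and $p^+=1/\beta$.

If $u$ is exposed, the collector is activated at time $1$. Independently with probability $(1-a)/\beta$, each path has a strong first edge and an unsatisfied first interior node. Such a path delivers a negative attempt to $v_t$ at time $Dt-1$, before the wire. The probability that some path delivers a positive attempt is at most $m\lambda^{Dt-3}$. For a suitable $m=\Theta(t)$, we may therefore take
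$$\xi=\Big(1-\frac{1-a}\beta\Big)^m+m\lambda^{Dt-3}=O\Big(\frac{\pi_0\log N}N\Big).$$

Apply (4.1) and Lemma 4.1 with $y=\pi_0/N$. The two cases of (H1) give
$$\mathrm{OPT}/n=\Omega\big(N^{-\frac1{\alpha-1}-\epsilon'}\big)\qquad\text{and}\qquad\mathrm{OPT}/n=O\big(N^{-\frac\alpha{\alpha-1}+\epsilon'}\big).$$
The gadget has $O(Nt^2)$ nodes, so $n\le N^{(4\alpha-2)/(\alpha-1)+o(1)}$.

Let $x$ be the first bound. The second is at most $x^{\alpha-\epsilon}$ once $\epsilon'(\alpha+1)<\epsilon/(\alpha-1)$. The ratio of the two bounds is $\Omega(N^{1-2\epsilon'})$, which gives the last claim for small $\epsilon'$. □

Thus, unless NP $\subseteq$ BPP, the exponent $\alpha$ in Theorem 5.1 cannot be lowered on general graphs, for any choice of $a,b,\beta,D$ with $\alpha>1$. The exponent of the best approximation ratio lies between $\frac14(1-1/\alpha)$ and $1-1/\alpha$.

## 6 Further Model Extensions

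Several questions remain open. For $\beta>1$ we do not know the approximability when $a/(a+\beta)\le\Delta<1$. For $\beta=1$ and $\Delta=1$ we do not know the right power of the logarithm.

Our lower bounds choose probabilities edge by edge. They do not cover the special rule $p(u,v)=1/\mathrm{indeg}(v)$, or a ratio $p^-/p^+$ that equals the same $\beta>1$ on every edge. Our upper bounds apply to these special cases whenever their stated hypotheses hold.

We have not treated the fourth extension in [4], which replaces positive spread by a difference or ratio of positive and negative spread. We have also not tested Algorithm 1 on data.

## References

[1] N. Alon, U. Feige, A. Wigderson, and D. Zuckerman. Derandomized graph products. *Computational Complexity*, 5:60–75, 1995.

[2] A. Aouad, V. Farias, R. Levi, and D. Segev. The approximability of assortment optimization under ranking preferences. *Operations Research*, 66(6), 2018.

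[3] P. Alimonti and V. Kann. Some APX-completeness results for cubic graphs. *Theoretical Computer Science*, 237, 2000.

[4] W. Chen, A. Collins, R. Cummings, T. Ke, Z. Liu, D. Rincon, X. Sun, Y. Wang, W. Wei, and Y. Yuan. Influence maximization in social networks when negative opinions may emerge and propagate. In *SDM*, 2011. Full version: Technical Report MSR-TR-2010-137.

[5] G. Nemhauser, L. Wolsey, and M. Fisher. An analysis of approximations for maximizing submodular set functions I. *Mathematical Programming*, 14:265–294, 1978.

[6] M. Chlebík and J. Chlebíková. Complexity of approximating bounded variants of optimization problems. *Theoretical Computer Science*, 354, 2006.

[7] E. Demaine, U. Feige, M. Hajiaghayi, and M. Salavatipour. Combination can be hard: approximability of the unique coverage problem. *SIAM Journal on Computing*, 38(4), 2008.

[8] S. Galhotra, A. Arora, and S. Roy. Holistic influence maximization: combining scalability and efficiency with opinion-aware models. In *SIGMOD*, 2016.

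[9] T. E. Harris. A lower bound for the critical probability in a certain percolation process. *Proceedings of the Cambridge Philosophical Society*, 56:13–20, 1960.

[10] X. He and D. Kempe. Stability of influence maximization. arXiv:1501.04579.

[11] D. Kempe, J. Kleinberg, and É. Tardos. Maximizing the spread of influence through a social network. In *KDD*, 2003.

[12] R. Lemonnier, K. Scaman, and N. Vayatis. Tight bounds for influence in diffusion networks and application to bond percolation and epidemiology. In *NIPS*, 2014.

[13] Q. Li, W. Chen, X. Sun, and J. Zhang. Influence maximization with ε-almost submodular threshold functions. In *NIPS*, 2017.

[14] W. Lu, W. Chen, and L. V. S. Lakshmanan. From competition to complementarity: comparative influence diffusion and maximization. *PVLDB*, 9(2), 2015.

[15] G. Schoenebeck and B. Tao. Beyond worst-case (in)approximability of nonsubmodular influence maximization. arXiv:1710.02827.

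[16] G. Tong, R. Wang, and Z. Dong. On multi-cascade influence maximization: model, hardness and algorithmic framework. arXiv:1912.00272.

[17] S. Yang, S. Wang, and V.-A. Truong. Online learning and optimization under a new linear-threshold model with negative influence. arXiv:1911.03276.

[18] D. Zuckerman. Linear degree extractors and the inapproximability of Max Clique and Chromatic Number. *Theory of Computing*, 3:103–128, 2007.
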